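# How Much Monotonicity Does Budgeted Submodular Maximization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Summarization objectives that penalize redundancy are submodular, but they may be monotone only on small sets and negative on large ones. We determine the best approximation factor under a budget $B$ when the objective is monotone on sets of cost at most $tB$. It is $t/2$ for $t\le1$, then $1-\frac12e^{1-t}(1+(t-1)^2)$ for $1\le t\le2$, and $1-1/e$ thereafter. A seeded greedy algorithm attains this factor (up to any $\varepsilon$ when $t<1$), and polynomially many evaluations cannot improve it. For the penalized graph cut of Lin and Bilmes, monotonicity within the budget permits a factor of about $0.929$ for every fixed penalty weight. When the weight is part of the input, $1/2$ is optimal under the Exponential Time Hypothesis.

## 1 Introduction

An extractive summary should cover its source, avoid repetition, and respect a length limit. Lin and Bilmes (2010) expressed these goals as budgeted maximization of a submodular function, namely a graph cut minus a redundancy penalty. Their guarantees concern monotone functions, and this objective is not monotone. They close the gap by observing that summaries are small and that the objective tends to be monotone on small sets. Their Theorem 3 makes this precise for independent random similarities. It involves the size $2K-1$, where $K$ bounds the number of sentences in a summary.

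That size is natural, because the classical analysis evaluates the union of an optimal summary and a partial greedy one. But this union can be almost twice as long as anything the user will accept. An objective designed to score summaries need not behave well there.

We therefore ask how far beyond the budget monotonicity must extend, and what is lost when it stops earlier. We find the optimal approximation factor for every such range (Section 4). Monotonicity on the feasible sets alone is worth exactly $1/2$, although the Lin–Bilmes algorithm then achieves only $1/3$. For unit costs we give the exact greedy factor, which shows that $2K-1$ is the least size preserving the classical guarantee. We then return to the penalized graph cut, whose structure allows a much better factor (Section 5).

## 2 Background on Submodularity

Let $V$ be a set of $n$ units, and let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. The function is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. In that case $f(\cdot\mid Y)$ is also submodular, and
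$$f(X\mid Y)\le\sum_{v\in X\setminus Y}f(v\mid Y).\tag{1}$$
We do not assume that $f$ is nonnegative.

For monotone $f$, greedy selection of $K$ units achieves the factor $1-(1-1/K)^K$ (Nemhauser et al., 1978). With arbitrary costs, greedy selection combined with partial enumeration achieves $1-1/e$ (Sviridenko, 2004). No better constant is possible with polynomially many evaluations (Nemhauser and Wolsey, 1978).

## 3 Problem Setup

Each unit has a cost $c_v>0$, and $S$ is *feasible* if $c(S)=\sum_{v\in S}c_v\le B$. We seek a feasible set maximizing a submodular function $f$, and denote an optimal one by $S^*$.

We say that $f$ has *horizon* $H$ if
$$f(S)\le f(T)\quad\text{whenever }S\subseteq T\text{ and }c(T)\le H.$$
We write $H=tB$. Thus $t=1$ means that adding a unit never hurts as long as it fits.

The motivating example is built from symmetric similarities $w_{uv}\ge0$, with $w_{vv}=0$, and a penalty weight $\lambda\ge0$:
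$$f_{\rm MMR}(S)=\sum_{u\notin S,\,v\in S}w_{uv}-\lambda\sum_{u,v\in S}w_{uv}=\sum_{v\in S}d_v-\sum_{\{u,v\}\subseteq S}a_{uv}.\tag{2}$$
Here $d_v=\sum_uw_{uv}$, $a_{uv}=\Lambda w_{uv}$ and $\Lambda=2(1+\lambda)$. The gain from adding $v$ to $S$ is $d_v-a(v,S)$, where $a(v,S)=\sum_{u\in S}a_{uv}$.

For this objective a horizon can be certified without any probabilistic assumption. With unit costs, the horizon is at least $m$ exactly when, for every $v$, the $m-1$ largest values $a_{uv}$ sum to at most $d_v$. With general costs, one fractional knapsack computation per unit gives a sufficient test.

## 4 Algorithms

**Algorithm 1** Seeded greedy, with parameter $q$

```
Greedy(A):
    G ← A
    while some v ∉ G has c(G) + c_v ≤ B and f(v | G) ≥ 0:
        add to G such a v maximizing f(v | G) / c_v
    return G

return the best Greedy(A) over all feasible A with |A| ≤ q
```

This is the usual partial enumeration algorithm. It makes $O(n^{q+2})$ evaluations and does not need to know the horizon.

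The *modified greedy* algorithm of Lin and Bilmes, with cost exponent $r=1$, returns the better of Greedy$(\emptyset)$ and the best feasible singleton. Other exponents give no constant factor even for additive objectives (Baliga et al., 2026).

A small example shows how a short horizon changes the problem. Let $B=3$, and take three units of cost $1$ and a unit $v$ of cost $1+\varepsilon$. Put $f(S)=|S|$ if $v\notin S$, and $f(S)=1+2\varepsilon$ otherwise. This function is nonnegative and submodular. It has horizon $B$, because $v$ fits with at most one other unit. Modified greedy takes $v$ first and returns value $1+2\varepsilon$, while the optimum is $3$. On monotone functions, its worst-case factor is approximately $0.42944$ (Baliga et al., 2026).

### 4.1 Analysis of performance guarantee

Define
$$\alpha(t)=\begin{cases}t/2,&0<t\le1,\\[2pt] 1-\frac12e^{1-t}\bigl(1+(t-1)^2\bigr),&1\le t\le2,\\[2pt] 1-1/e,&t\ge2.\end{cases}$$

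**Theorem 1.** *Let $f$ be submodular with horizon $tB$.*

*(a) If $t\ge1$, Algorithm 1 with $q=2$ has approximation factor at least $\alpha(t)$. For $t=1$, the choice $q=1$ suffices.*

*(b) If $t<1$, Algorithm 1 with $q\ge1$ has factor at least $\alpha(t)-1/(2q)$.*

*(c) If $t\ge1$, modified greedy has factor at least $\alpha(t)/(1+\alpha(t))$. For $t=1$, its worst-case factor is exactly $1/3$.*

*Proof.* See Appendix. □

Most of the classical guarantee returns well before $t=2$:

| $t$ | 0.5 | 1 | 1.1 | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|---|---|---|
| $\alpha(t)$ | 0.250 | 0.500 | 0.543 | 0.586 | 0.621 | 0.631 | 0.632 |

The proof compares the greedy set with a shrinking part of the optimum, chosen so that their union stays within the horizon. It tracks the gain per unit cost of that part, which can be preserved as the part shrinks.

With unit costs, the argument is exact for every budget and horizon.

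**Theorem 2.** *Suppose all costs are $1$, and let the budget $K\ge2$ and horizon $m\ge2$ be integers. The worst-case factor of Greedy$(\emptyset)$, with arbitrary tie-breaking, is exactly*
$$\alpha_{K,m}=\begin{cases}\dfrac m{2K},&m\le K,\\[6pt] 1-\dfrac12\Bigl(1-\dfrac1K\Bigr)^{s}\Bigl(1+\dfrac{s(s-1)}{K(K-1)}\Bigr),&m=K+s,\ 0\le s\le K-1,\\[6pt] 1-(1-1/K)^K,&m\ge2K-1.\end{cases}$$
*The worst case is attained by a nonnegative function. The factor is strictly below $1-(1-1/K)^K$ whenever $m<2K-1$.*

*Proof.* See Appendix. □

These losses apply to every algorithm that sees $f$ only through evaluations.

**Theorem 3.** *Fix $t,\varepsilon>0$. No randomized algorithm making polynomially many evaluations has expected factor $\alpha(t)+\varepsilon$ on all submodular functions with horizon $tB$, even with unit costs. For fixed $K,m\ge2$, achieving $\alpha_{K,m}+\varepsilon$ requires $\Omega(n^2)$ evaluations.*

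*Proof.* See Appendix. □

The functions in Theorem 3 are negative on large sets, as $f_{\rm MMR}$ can be. We leave open the optimal factor when $f$ is also required to be nonnegative everywhere.

### 4.2 Related work

For monotone functions, Feldman et al. (2023) and Kulik et al. (2021) showed that seeds of size two suffice for $1-1/e$. Theorem 1(a) contains that result, and our choice of seed is the standard one.

General guarantees for non-monotone maximization, such as the factor $0.401$ of Buchbinder and Feldman (2024), require nonnegativity. So do the bounds of Mualem and Feldman (2022), who measure partial monotonicity by how much value can be lost when units are added. Harshaw et al. (2019) allow negative values for a monotone function minus a modular one, with a guarantee that treats the two terms separately.

The closest recent work is that of Chen and Kuhnle (2026). For arbitrary submodular functions under a cardinality constraint, they obtain $(1-e^{-c})/c$, where $c\ge1$ is a curvature parameter. This parameter is measured on unions of optimal and greedy sets. For $t<2$ those unions can lie beyond the horizon, where $f$ may be arbitrarily negative, so their bound gives no constant for our class.

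Exchanging optimal units for greedy ones while staying feasible is a familiar argument in $k$-submodular maximization (Ohsaka and Yoshida, 2015; Ward and Živný, 2016). It already yields the guarantee $1/2$ for unit costs and $t=1$, and we do not claim that case as new. Our lower bound uses the hidden-set method of Nemhauser and Wolsey (1978), with a function adapted to the horizon.

## 5 The Summarization Objective

Theorem 3 does not apply when the similarities in (2) are given explicitly. We now consider $f_{\rm MMR}$ with arbitrary costs and horizon $B$. Its approximability depends on whether $\lambda$ is bounded.

### 5.1 A fixed penalty weight

Let $Y,Z$ be $\{0,1\}$-valued random variables with correlation $\varrho$, taken to be $0$ if either is constant. Let $Y',Z'$ indicate that two $\varrho$-correlated standard Gaussians lie below thresholds chosen to preserve the two means. Define
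$$\gamma=\inf\frac{\Pr[Y'=1\text{ or }Z'=1]}{\Pr[Y=1\text{ or }Z=1]},$$
where the infimum is over pairs with positive denominator. This is the rounding constant of Raghavendra and Tan (2012) for cardinality-constrained Max-2-Sat. Numerically, $\gamma\approx0.929$ (Austrin and Stanković, 2019).

**Theorem 4.** *For every fixed $\lambda\ge0$ and $\varepsilon>0$, a randomized polynomial-time algorithm has expected factor $\gamma-\varepsilon$ for $f_{\rm MMR}$ on all instances with horizon $B$.*

*Proof.* See Appendix. □

The factor does not depend on $\lambda$. The horizon lets us split the objective into an edge coverage function and a remainder that is nonnegative on feasible sets. The interactions in the remainder are so diffuse that it can be rounded almost without loss. The conditioning and rounding tools come from Barak et al. (2011) and Raghavendra and Tan (2012). The running time is a polynomial of high degree, and we make no practical claim for this algorithm.

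### 5.2 Limits of approximation

We use two published hardness results.

- The Max-$k$-Vertex-Cover problem asks for $k$ vertices covering the greatest edge weight. It is Unique-Games-hard to approximate within $\gamma'+\varepsilon$, for an explicit constant $\gamma'\approx0.929$ (Austrin and Stanković, 2019, Theorem 1.2). The agreement of $\gamma'$ with $\gamma$ in that work is numerical, and we do not prove their equality.
- Under the Exponential Time Hypothesis (ETH), for any fixed $\varepsilon>0$, no polynomial-time algorithm distinguishes graphs with a $k$-clique from graphs in which every $k$ vertices span at most $\varepsilon\binom k2$ edges (Manurangsi, 2017).

**Theorem 5.** *Consider $f_{\rm MMR}$ on instances with horizon $B$, and fix $\varepsilon>0$.*

*(a) For every fixed $\lambda\ge0$, achieving $\gamma'+\varepsilon$ is Unique-Games-hard.*

*(b) If $\lambda$ is part of the input, then under ETH no deterministic polynomial-time algorithm achieves $1/2+\varepsilon$.*

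*Proof.* See Appendix. □

Thus, under ETH, greedy with a single seed has the best constant that one polynomial-time algorithm can guarantee for all $\lambda$. The recently announced proof of the Unique Games Conjecture (OpenAI, 2026) would turn part (a) into NP-hardness.

## 6 Appendix

We write $v_i$ for the $i$th unit selected by Greedy$(\emptyset)$ and $G$ for its output. Let $G_i=\{v_1,\dots,v_i\}$, $x_i=c(G_i)$, and $\theta_i=f(v_i\mid G_{i-1})/c_{v_i}\ge0$. We assume $f(S^*)>0$, since otherwise the guarantees are trivial.

**Lemma 1.** *Let $h$ be submodular with $h(\emptyset)=0$, and let $u\in\mathbb R$. If $R\ne\emptyset$ and $h(R)\ge u\,c(R)$, then some $o\in R$ satisfies $h(R-o)\ge u\,c(R-o)$.*

*Proof.* Telescoping and submodularity give $\sum_{o\in R}h(o\mid R-o)\le h(R)$. Hence
$$\sum_{o\in R}h(R-o)\ge(|R|-1)h(R)\ge u\sum_{o\in R}c(R-o).\qquad\square$$

**Lemma 2.** *Let $O\subseteq V$ have cost $1$, with $c_o\le\delta$ for all $o\in O$. Let $0<b\le\tau$. Suppose that the budget is at least $b+\delta$ and that $f$ has horizon $\tau+\delta$. Put $z(x)=\min\{1,\tau-x\}$. Let $\psi:[0,b]\to[0,1]$ be continuous, concave and nonincreasing, with*
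$$\psi(b)=0,\qquad\psi'(x)=\frac{\psi(x)}{z(x)}-1\quad(0\le x<b).\tag{3}$$
*Then $f(G)\ge\psi(0)f(O)$.*

*Proof.* While the greedy set costs less than $b$, every unselected unit of $O$ fits and has nonnegative gain. So if $c(G)<b$, then $O\subseteq G$ and $f(G)\ge\max\{0,f(O)\}$, which suffices. Otherwise let $\ell$ be the first index with $x_\ell\ge b$.

Set $u_0=f(O)$, and for $1\le i<\ell$ set
$$u_i=u_{i-1}-\frac{\theta_ic_{v_i}}{z(x_i)}.$$
We construct sets $O=R_0\supseteq R_1\supseteq\dots\supseteq R_{\ell-1}$ such that
$$c(R_i)\ge z(x_i)>0,\qquad f(R_i\mid G_i)\ge u_i\,c(R_i).\tag{4}$$
This holds for $i=0$. Given $R_{i-1}$, apply Lemma 1 with $h=f(\cdot\mid G_{i-1})$ and $u=u_{i-1}$, deleting units as long as the cost exceeds $z(x_i)+\delta$. The resulting set $R_i$ has cost between $z(x_i)$ and $z(x_i)+\delta$. In particular $c(G_i\cup R_i)\le\tau+\delta$, so the horizon gives
$$f(R_i\mid G_i)\ge f(R_i\cup G_{i-1})-f(G_i)\ge u_{i-1}c(R_i)-\theta_ic_{v_i}\ge u_i\,c(R_i).$$
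This proves (4).

For $i\le\ell$, every unit of $R_{i-1}\setminus G_{i-1}$ is a candidate at step $i$. By (1), $f(R_{i-1}\mid G_{i-1})\le\theta_i\,c(R_{i-1})$. Therefore
$$\theta_i\ge u_{i-1}.\tag{5}$$

Let $\Phi_i=f(G_i)+u_i\psi(x_i)$. For $1\le i<\ell$,
$$\begin{aligned}\Phi_i-\Phi_{i-1}&=-\theta_ic_{v_i}\psi'(x_i)-u_{i-1}\bigl(\psi(x_{i-1})-\psi(x_i)\bigr)\\&\ge\theta_i\bigl(\psi(x_i)-c_{v_i}\psi'(x_i)-\psi(x_{i-1})\bigr)\ \ge\ 0.\end{aligned}$$
The equality uses (3). The first inequality uses (5) and the monotonicity of $\psi$, and the second uses concavity.

Finally, (3) gives $\psi'\ge-1$, so $\psi(x_{\ell-1})\le b-x_{\ell-1}\le c_{v_\ell}$. Using (5) once more,
$$f(G)\ge f(G_{\ell-1})+\theta_\ell\,\psi(x_{\ell-1})\ge\Phi_{\ell-1}\ge\Phi_0=\psi(0)f(O).\qquad\square$$

**Lemma 3.** *Let $f$ have horizon $tB$ with $t\ge1$. If $S$ is feasible and $o^*$ is a costliest unit of $S$, then $f(G)\ge\alpha(t)f(S-o^*)$.*

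*Proof.* We may assume $t\le2$ and $O=S-o^*\ne\emptyset$. Scale the costs so that $c(O)=1$, and put $\delta=c_{o^*}$. Then $B\ge1+\delta$ and $tB\ge t+\delta$. With $s=t-1$, define
$$\psi(x)=\begin{cases}1-\frac12(1+s^2)e^{x-s},&0\le x\le s,\\[3pt] \dfrac{t-x}2-\dfrac{s^2}{2(t-x)},&s\le x\le1,\end{cases}$$
omitting the last term if $s=0$. At $x=s$ both pieces have value $(1-s^2)/2$ and derivative $-(1+s^2)/2$. Both are concave and decreasing, and differentiation verifies (3) with $b=1$ and $\tau=t$. Since $\psi(0)=\alpha(t)$, Lemma 2 gives the claim. □

### Proof of Theorem 1

**(a)** If $|S^*|\le q$, then $S^*$ is itself a seed. Otherwise order $S^*$ so that each unit has the largest gain given its predecessors, and let $A$ consist of the first $q$ units. By submodularity,
$$f(o\mid A)\le f(A)/q\qquad(o\in S^*\setminus A).\tag{6}$$
The function $f(\cdot\mid A)$ on $V\setminus A$ has horizon $tB-c(A)\ge t(B-c(A))$. Apply Lemma 3 to it, with budget $B-c(A)$ and $S=S^*\setminus A$. Writing $\alpha=\alpha(t)$, we get
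$$\begin{aligned}f(\mathrm{Greedy}(A))&\ge f(A)+\alpha\bigl(f(S^*\mid A)-f(A)/q\bigr)\\&=\alpha f(S^*)+(1-\alpha-\alpha/q)f(A).\end{aligned}$$
Here $f(A)\ge0$. Its coefficient is nonnegative for $q=2$, because $\alpha<2/3$, and also for $q=1$ when $\alpha=1/2$.

**(b)** Scale so that $B=f(S^*)=1$. We may assume that $t_0=t-1/q$ is positive. Put $t_1=1-t_0$.

Let $A$ contain the units of $S^*$ of cost greater than $1/q$. Then $A$ is one of the seeds, so we may assume $O=S^*\setminus A\ne\emptyset$. Let $y=c(O)$ and $p=f(A)\le1$. We have $c(A)\le1-y$ and $f(O)\ge f(O\mid A)=1-p$.

Define $\phi(x)=x/2$ for $x\le1$, and $\phi(x)=1-\frac12e^{1-x}$ for $x\ge1$. When $b=\tau$, the function $\psi(x)=\phi(\tau-x)$ meets the conditions of Lemma 2. Divide all costs by $y$ and take $\delta=1/(qy)$. Applying the lemma to $f$ with $\tau=t_0/y$ gives
$$f(\mathrm{Greedy}(\emptyset))\ge(1-p)\,\phi(t_0/y).\tag{7}$$
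If $y>t_1$, we also apply it to $f(\cdot\mid A)$ with $\tau=(y-t_1)/y$. If $y\le t_1$, we use only $f(\mathrm{Greedy}(A))\ge p$. In both cases
$$f(\mathrm{Greedy}(A))\ge1-(1-p)\beta,\qquad\beta=\min\Bigl\{1,\frac{y+t_1}{2y}\Bigr\}.$$
If this bound is less than $t_0/2$, then $1-p>(1+t_1)/(2\beta)$. By (7), it now suffices to prove
$$(1+t_1)\,\phi(t_0/y)\ge t_0\beta.$$

For $y\ge t_0$, the left side is $t_0(1+t_1)/(2y)$, and the inequality follows from $y\le1$.

For $y<t_0$, note that $\phi(x)\ge1-1/(2x)\ge x/(1+x)$ when $x\ge1$. So it is enough to show $(t_0+y)\beta\le1$. This is immediate if $y\le t_1$. If $t_1<y<t_0$, then $t_0t_1\le y(1-y)$, and hence
$$(t_0+y)(y+t_1)=y+y^2+t_0t_1\le2y.$$
Thus one of the two runs has value at least $t_0/2$.

**(c)** Lemma 3 gives $f(S^*)\le f(\{o^*\})+f(G)/\alpha(t)$, which proves the guarantee. The example in Section 4 shows that it is tight for $t=1$. □

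### Proof of Theorem 2

Let $z_i=\min\{K,m-i\}$ for $1\le i\le m-1$. Put $\pi_0=1$ and $\pi_i=\pi_{i-1}(1-1/z_i)$. Then $\pi_{m-1}=0$, and we set $\pi_i=0$ for $i\ge m$.

If $m\le K$, then $\pi_i=(m-1-i)/(m-1)$ for $i<m$. If $m=K+s$ with $s\ge0$, then $\pi_i=(1-1/K)^i$ for $i\le s$, and $\pi_i=(1-1/K)^s(m-1-i)/(K-1)$ for $s\le i<m$. Summing gives
$$\alpha_{K,m}=\frac1K\sum_{i=0}^{K-1}\pi_i.$$
We always have $\pi_i\le(1-1/K)^i$. This is strict at $i=K-1$ when $m<2K-1$, which proves the last assertion of the theorem.

*The guarantee.* Let $k=\min\{K,m\}$. If $n<k$, greedy selects all of $V$ and is optimal. Otherwise it makes at least $k$ steps. For the analysis only, pad $S^*$ to a set $R_0$ of size $K$ using units that never affect $f$. Put $u_0=f(S^*)/K$.

For $1\le i<k$, use Lemma 1 to shrink $R_{i-1}$ to a set $R_i$ of size $z_i$, and put $u_i=u_{i-1}-\theta_i/z_i$. Since $|G_i\cup R_i|\le m$, the calculations for (4) and (5) give $f(R_i\mid G_i)\ge u_i|R_i|$ for $i<k$, and $\theta_i\ge u_{i-1}$ for $i\le k$.

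Define $\psi_{k-1}=1$ and $\psi_{i-1}=1+(1-1/z_i)\psi_i$. Then $\psi_0=K\alpha_{K,m}$, and $\psi_i\le k-i\le z_i$ for $1\le i<k$. Therefore
$$f(G_i)+u_i\psi_i=f(G_{i-1})+\theta_i\Bigl(1-\frac{\psi_i}{z_i}\Bigr)+u_{i-1}\psi_i\ge f(G_{i-1})+u_{i-1}\psi_{i-1}.$$
It follows that $f(G_k)\ge f(G_{k-1})+u_{k-1}\ge u_0\psi_0=\alpha_{K,m}f(S^*)$.

*Tightness.* Put $\Delta_x=\pi_x/z_{x+1}$ for $0\le x\le m-2$, and $\Delta_x=\Delta_{m-2}$ for larger $x$. Let $p_0=1$ and $p_{x+1}=p_x-\Delta_x$. Then $p_x=\pi_x$ for $x<m$, and $p_x<0$ afterwards. For $1\le x\le m-2$ we have $\Delta_x/\Delta_{x-1}=(z_x-1)/z_{x+1}$. Hence every ratio $\Delta_x/\Delta_{x-1}$ equals $1$ or $1-1/K$.

For integers $x\ge0$ and $0\le y\le K$, define
$$F(x,y)=\sum_{i<x}p_i+y\,p_x.$$
Its increments are
$$F(x,y+1)-F(x,y)=p_x,\qquad F(x+1,y)-F(x,y)=p_x-y\Delta_x.\tag{8}$$
Both are nonincreasing in both variables. The only case requiring calculation is
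$$(p_{x-1}-y\Delta_{x-1})-(p_x-y\Delta_x)=\Delta_{x-1}-y(\Delta_{x-1}-\Delta_x)\ge\Delta_{x-1}(1-y/K)\ge0.$$
Both increments are also nonnegative when $x+y<m$, because then $p_x\ge0$, and either $y=0$ or $y\le z_{x+1}$.

For a set $O$ of size $K$, the function $f(S)=F(|S\setminus O|,|S\cap O|)$ is therefore submodular with horizon $m$, and $f(O)=K$. Take exactly $k-1$ units outside $O$, which makes $f$ nonnegative. All gains are equal while $y=0$, so greedy may select these outside units first. If $m\ge K$, it then adds one unit of gain $\pi_{K-1}$. If $m<K$, all remaining gains are zero. In either case its final value is $K\alpha_{K,m}$. □

### Proof of Theorem 3

Let $M=\max\{K,m\}$, and fix an integer $0\le j<z_1$. For $O\subseteq V$ of size $K$ and $|S|\le M$, put
$$f_O(S)=F(x,y),\qquad y=\max\{0,|S\cap O|-j\},\quad x=|S|-y.$$
Both $x$ and $y$ are nondecreasing in $S$. By (8), a unit of $O$ has gain $p_x$, and any other unit has gain $p_x-y\Delta_x$. Thus $f_O$ has diminishing gains on these sets and has horizon $m$.

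Let $C$ bound $|f_O|$ on these sets. For $|S|>M$, put $f_O(S)=C-4C(|S|-M)$. Gains are at least $-2C$ at sets of size below $M$, lie in $[-4C,-2C]$ at size $M$, and equal $-4C$ above it. Hence $f_O$ is submodular on $2^V$. Its optimum is at least
$$F(j,K-j)\ge Kp_j\ge K(1-j/z_1).$$

Since $F(x,1)=F(x+1,0)$, the function $f_O$ agrees with a fixed function $f_0$ of $|S|$ unless $|S|\le M$ and $|S\cap O|\ge j+2$. For a fixed $S$ and a uniformly random $O$, this exception has probability at most $(MK/n)^{j+2}$. Also, $f_0\le K\alpha_{K,m}$ on feasible sets.

Fix the random choices of an algorithm making at most $Q$ evaluations, and run it on $f_0$. Unless one of its queries or its output is exceptional, it behaves identically on $f_O$ and obtains at most $K\alpha_{K,m}$. Averaging shows that, for some $O$, its expected factor is at most
$$\frac{\alpha_{K,m}}{1-j/z_1}+(Q+1)\Bigl(\frac{MK}n\Bigr)^{j+2}.$$
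Taking $j=0$ proves the second claim. For the first, take $K=\lfloor n^{1/3}\rfloor$, $m=\lceil tK\rceil$ and $j=\lfloor\sqrt K\rfloor$. As $n\to\infty$, the first term tends to $\alpha(t)$, and the second tends to zero for every polynomial $Q$. □

### Proof of Theorem 4

Write $f=f_{\rm MMR}$ and let $\varepsilon\le1/8$. We prove the factor $\gamma-O(\sqrt\varepsilon)$, which suffices. Using the estimate supplied by Theorem 1, scale the similarities so that $1/2\le f(S^*)\le1$.

If $S$ is feasible, the horizon gives $a(v,S)\le d_v$ for every $v\in S$. Since $f(S)=\sum_{v\in S}\bigl(d_v-\frac12a(v,S)\bigr)$, we obtain
$$\sum_{v\in S}d_v\le2f(S)\le2.\tag{9}$$

**Step 1: reduction to small costs.** Enumerate all feasible sets $A$ of size at most $q=\lceil\varepsilon^{-2}\rceil$. For each, carry out the steps below, and keep the best result (including $A$ itself). We may assume $|S^*|>q$, and we analyze the set $A$ from (6).

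Scale the costs so that $B-c(A)=1$. Let $U$ consist of the units outside $A$ of cost at most $\varepsilon$. Fewer than $1/\varepsilon$ units of $S^*\setminus A$ lie outside $U$, so by (6) discarding them loses at most $\varepsilon$.

It remains to maximize $h=f(\cdot\mid A)$ on $U$ with budget $1$. This function has the form (2), with $d'_v=d_v-a(v,A)$ in place of $d_v$. It takes values in $[0,1]$ on feasible sets. For $v\in U$ and $S\subseteq U$, the horizon gives
$$a(v,S)\le d'_v\quad\text{whenever }c(S)\le1-\varepsilon.\tag{10}$$

**Step 2: splitting the objective.** Call a pair $\{u,v\}\subseteq U$ *heavy* if $a_{uv}>8\max\{c_ud_v,c_vd_u\}$, and *light* otherwise. Let $N_v$ be the set of heavy neighbors of $v$.

We have $c(N_v)\le1/8$. Otherwise some $N\subseteq N_v$ has cost in $(1/8,1/4]$, and $a(v,N)>d_v$ contradicts (10).

Put $r_v=d'_v-a(v,N_v)$. On indicator vectors, $h=h_1+h_2$, where
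$$h_1(x)=\sum_{\rm heavy}a_{uv}(x_u+x_v-x_ux_v),\qquad h_2(x)=\sum_vr_vx_v-\sum_{\rm light}a_{uv}x_ux_v.$$
Let $c(S)\le1$. Split $S\setminus N_v$ into two parts of cost at most $5/8$ each. Applying (10) to the union of each part with $N_v$ gives $a(v,S\setminus N_v)\le2r_v$. Consequently
$$h_2(S)=\sum_{v\in S}\Bigl(r_v-\tfrac12a(v,S\setminus N_v)\Bigr)\ge0.\tag{11}$$

**Step 3: relaxation and conditioning.** Set $\delta=\varepsilon/\Lambda$, $\eta=\delta^3\varepsilon^4/3$ and $L=\lceil3/(\eta\varepsilon)\rceil$. Maximize $\tilde{\mathbb E}h$ over pseudo-expectations of degree $2L+4$ on $\{0,1\}^U$ (Lasserre, 2001), subject to
$$\sum_vc_vx_v\le1,\qquad\sum_vd_vx_v\le2,\qquad h_2(x)\ge0.\tag{12}$$
By (9) and (11), this is a relaxation. It is solvable in polynomial time, up to an exponentially small numerical error that we suppress.

We use only the following standard properties. After conditioning on at most $L$ variables, every pair of variables has a true joint distribution, the covariance matrix is positive semidefinite, and (12) holds in pseudo-expectation. Sampling a variable from its marginal and conditioning on it preserves $\tilde{\mathbb E}h$ on average.

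Let $\mu_v$, $\sigma_v^2$ and $\varrho_{uv}$ be the current means, variances and correlations. Put $\omega_v=c_v+d_v$. By (12), the potential $\sum_v\omega_v\sigma_v^2$ lies in $[0,3]$. Conditioning on $x_u$ lowers it in expectation by
$$D_u=\sum_v\omega_v\sigma_v^2\varrho_{uv}^2.$$
While some $D_u>\eta$, sample that variable and condition on it. If $L$ rounds are performed, give up and return $A$.

The expected number of rounds is at most $3/\eta$, so we give up with probability at most $\varepsilon$. Since $\tilde{\mathbb E}h\le2$ throughout, this loses at most $2\varepsilon$. From now on, $D_u\le\eta$ for every $u$.

Let $P=\{v:\mu_v>\delta\}$. By (12), $c(P)\le1/\delta$ and $\sum_{v\in P}\omega_v\le3/\delta$. Cauchy–Schwarz therefore gives
$$\sum_{u,v\in P}c_u\omega_v|\varrho_{uv}|\sigma_u\sigma_v\le\frac1\delta\sqrt{\frac{3\eta}\delta}=\varepsilon^2.\tag{13}$$

**Step 4: rounding.** Draw $X\in\{0,1\}^U$ with means $\mu_v$ as follows. For the nonconstant variables in $P$, threshold standard Gaussians with correlations $\varrho_{uv}$. Draw all other coordinates independently. Functions of two $\varrho$-correlated Gaussians have correlation at most $|\varrho|$ in absolute value (Gebelein, 1941). Hence
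$$|\mathrm{Cov}(X_u,X_v)|\le|\varrho_{uv}|\sigma_u\sigma_v\qquad(u,v\in P).\tag{14}$$

A heavy pair inside $P$ retains a fraction $\gamma$ of its contribution to $\tilde{\mathbb E}h_1$, by the definition of $\gamma$. Any other heavy pair is covered with probability $\mu_u+\mu_v-\mu_u\mu_v\ge(1-\delta)(\mu_u+\mu_v)$. Thus
$$\mathbb Eh_1(X)\ge(1-\varepsilon)\gamma\,\tilde{\mathbb E}h_1.$$

For a light pair inside $P$, (14) gives $\mathbb E[X_uX_v]-\tilde{\mathbb E}[x_ux_v]\le2|\varrho_{uv}|\sigma_u\sigma_v$. Moreover, $a_{uv}\le8(c_u\omega_v+c_v\omega_u)$. By (13), these pairs lose at most $16\varepsilon^2\le2\varepsilon$ in total.

Every other light pair has an independently drawn endpoint of mean at most $\delta$. Since $\tilde{\mathbb E}[x_ux_v]\ge0$, these pairs lose at most
$$\delta\sum_v\mu_v\sum_ua_{uv}\le\delta\Lambda\sum_v\mu_vd_v\le2\varepsilon.$$
So $\mathbb Eh_2(X)\ge\tilde{\mathbb E}h_2-4\varepsilon$. Because $\tilde{\mathbb E}h_2\ge0$, we conclude that
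$$\mathbb Eh(X)\ge(1-\varepsilon)\gamma\,\tilde{\mathbb E}h-4\varepsilon.\tag{15}$$

**Step 5: restoring feasibility.** We have $\mathbb Ec(X)\le1$. By (13) and (14),
$$\mathrm{Var}\,c(X)\le\varepsilon^2+\sum_{v\notin P}c_v^2\mu_v\le2\varepsilon.$$
Hence $\mathbb E\max\{0,c(X)-1\}\le\sqrt{2\varepsilon}$.

If $c(X)\le1$, put $S=X$. Otherwise apply Lemma 1 with $u=h(X)/c(X)$ until the remaining set $S$ is feasible. Then $c(S)>1-\varepsilon$ and $h(S)c(X)\ge h(X)c(S)$. Since $0\le h(S)\le1$, in both cases
$$h(S)\ge(1-\varepsilon)h(X)-\max\{0,c(X)-1\}.$$
Return $A\cup S$. Combining this inequality with (15) and the losses in Steps 1 and 3 gives
$$\mathbb Ef(A\cup S)\ge f(A)+\gamma\bigl(f(S^*)-f(A)\bigr)-O(\sqrt\varepsilon)\ge\bigl(\gamma-O(\sqrt\varepsilon)\bigr)f(S^*).\qquad\square$$

### Proof of Theorem 5

In both reductions, the vertices of the given graph become units of cost $1$, and the budget is $k$. We add one unit $v_0$ of cost $k+1$, which serves only to adjust the degrees.

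**(a)** Let the graph have edge weights $g_{uv}$ and weighted degrees $g_v$. Put $w_{uv}=g_{uv}/\Lambda$ and $w_{vv_0}=(1-1/\Lambda)g_v$. Then $d_v=g_v$ and $a_{uv}=g_{uv}$. On feasible sets, $f_{\rm MMR}$ is therefore the covered edge weight. The instance has horizon $B$ and is equivalent to the given Max-$k$-Vertex-Cover instance.

**(b)** Let the graph have $N\ge k\ge2$ vertices. For distinct vertices, put $w_{uv}=0$ on edges and $w_{uv}=1$ on non-edges. Choose $w_{vv_0}$ so that $d_v=2N$ for every vertex $v$, and choose $\lambda\ge0$ so that $\Lambda=2N/(k-1)$.

Adding a vertex to a set of at most $k-1$ vertices gains at least $2N-\Lambda(k-1)=0$. So the instance has horizon $B$, and some optimal set has size $k$. If a set $S$ of $k$ vertices spans $E(S)$ edges, then
$$f_{\rm MMR}(S)=\Lambda\left(\binom k2+E(S)\right).$$
The optimum is $2\Lambda\binom k2$ if the graph has a $k$-clique. It is at most $(1+\varepsilon)\Lambda\binom k2$ in the sparse case. A $(1/2+\varepsilon)$-approximation would distinguish the two. □
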